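# A Short Proof of the Expected Complexity Bound for Maxout Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep maxout network can have exponentially many activation regions. Tseran and Montúfar showed that the expected number meeting a cube is only polynomial in the number of units, provided the biases have bounded conditional densities and the gradients have bounded moments. In this work we give a short elementary proof. Deleting the redundant pre-activation features at a tie turns the tie into an equation $g(x)=b$, in which the piecewise affine map $g$ does not involve the biases $b$. This one equation yields both general position and the expected number of vertices. The argument needs no density for the weights, and it lowers the dependence on the rank $K$ from $K^{3n-r}$ to $K^n$ for $r$-partial regions in input dimension $n$.

## 1 Introduction

We study feedforward networks with $n$ inputs and $N$ maxout units (Goodfellow et al., 2013), each of which returns the largest of $K$ affine functions of its input. Recording which functions attain the maxima divides the input space into activation regions. The main theorem of Tseran and Montúfar (2021, Theorem 9) bounds the expected number of regions that meet a cube when the parameters are random. We derive it from two short lemmas. Their geometric ingredients are the existence of a vertex in a polytope and Hadamard's determinant inequality.

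**Maximum number of regions.** For suitably chosen parameters, the number of regions grows exponentially with the depth (Montúfar et al., 2014). Montúfar et al. (2022) determined the maximum for shallow maxout networks and its order for deep ones.

**Expected number of regions.** Hanin and Rolnick (2019a,b) proved polynomial bounds for random ReLU networks. Tseran and Montúfar (2021) extended their method to maxout networks, and later refined the gradient constant (Tseran and Montúfar, 2023). This is the only proof of the maxout bound that we know of. It first establishes generic properties of the regions, and then uses the co-area formula to bound the expected volume of the non-linear locus in every codimension. It converts these volumes into numbers of vertices by thickening the skeleta of the cube and passing to a limit, and ends with a series of binomial estimates.

**Related arguments.** Along a line, more direct counts are available (Karner et al., 2022, Lemma 3.1; Petersen and Zech, 2024, Section 6.3; Goujon et al., 2024). For Gaussian ReLU networks, Özkan and Hirsch (2026) apply the Kac–Rice formula on each affine piece. They obtain numbers of regions in dimension one and boundary volumes in higher dimensions. Montens (2026) reports a proof of a conjectured formula for the expected number of regions of ReLU networks. General position for ReLU networks was studied by Grigsby and Lindsey (2022) and Masden (2022).

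**Ideas taken from earlier work.** From Hanin and Rolnick we take the charging of regions to vertices on the faces of the cube, the view of biases as random levels, and the bound on a Jacobian by a product of gradient norms. From Tseran and Montúfar we take the choice of a distinguished maximizer in each unit and the pattern count in Theorem 4(iii). Counting solutions through the volume of an image is the principle behind the Kac–Rice formula (Azaïs and Wschebor, 2009). Comparing a random variable with a threshold computed without it is familiar from the isolation lemma (Mulmuley et al., 1987).

**Contributions.**

- We count vertices directly, by deleting tied features from the network (Lemma 5). This replaces the genericity lemmas, the co-area formula, the volume theorem and the limit of thickenings.
- We obtain the bound of Tseran and Montúfar with their constants, and improve its order from $O(N^nK^{3n-r})$ to $O(N^nK^n)$ (Theorem 4). The elementary case $N\le n$ of their statement needs two small corrections (Remark 6).
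- We give a variant that covers Gaussian weights (Proposition 7).

## 2 Activation regions and ties

Consider a feedforward network with $n\ge1$ inputs and $N$ maxout units of rank $K\ge2$, arranged in any number of layers. Unit $z\in[N]=\{1,\dots,N\}$ receives the output $u$ of the preceding layer and returns $\max_{k\in[K]}\{w_{z,k}\cdot u+b_{z,k}\}$. Its $k$-th pre-activation feature $w_{z,k}\cdot u+b_{z,k}$, as a function of the network input $x\in\mathbb R^n$, is denoted $\zeta_{z,k}(x)$. The features are continuous and piecewise affine, with finitely many polyhedral pieces. A linear output layer plays no role in what follows.

**Definition 1** (Activation patterns and regions). A *pattern* is a list $J=(J_z)_{z\in[N]}$ of non-empty subsets of $[K]$. It is *$r$-partial* if $\sum_z(|J_z|-1)=r$. The pattern at an input $x$ is given by $J_z(x)=\operatorname{argmax}_k\zeta_{z,k}(x)$. The *activation region* of $J$ is $\{x: J(x)=J\}$, and it is called $r$-partial if $J$ is.

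**Definition 2** (Ties). The set of *ties* at $x$ consists of all maximizers except the first one in each unit:
$$D(x)=\{(z,k):k\in J_z(x),\ k\neq\min J_z(x)\}.$$
It has $\sum_z(|J_z(x)|-1)$ elements. It is contained in $I=[N]\times\{2,\dots,K\}$, a set of size $M=N(K-1)$.

Throughout, $C\subseteq\mathbb R^n$ is a closed cube of side length $\delta$. For $0\le t\le n$ it has $\binom nt2^{n-t}$ faces of dimension $t$, each of $t$-volume $\delta^t$. Our first lemma holds for every value of the parameters.

**Lemma 3** (Every region reaches a point with many ties). *If the activation region of $J$ meets $C$, then there are a face $F$ of $C$ and a point $v\in F$ such that $|D(v)|\ge\dim F$ and $J_z\subseteq J_z(v)$ for all $z$.*

We prove this in Appendix A, by choosing a vertex of a polytope.

## 3 Expected number of activation regions

Let $R_r$ be the number of $r$-partial activation regions that meet $C$, and let $R=\sum_rR_r$. All counts in this paper are semialgebraic functions of the parameters, and hence measurable.

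**Theorem 4** (Expected number of activation regions in a cube). *Suppose the parameters are random and there are constants $C_{\rm bias},C_{\rm grad}>0$ with the following properties.*

- **(B)** *Any $t$ biases have a joint conditional density, given all other parameters, which is bounded by $C_{\rm bias}^t$.*
- **(G)** *$\mathbb E\|\nabla\zeta_{z,k}(x)\|^p\le C_{\rm grad}^p$ for all $z,k$, all $x\in C$ and all $p\in\mathbb N$.*

*Put $a=2C_{\rm grad}C_{\rm bias}\,\delta$ and $T=2^5C_{\rm grad}C_{\rm bias}$.*

*(i) For all $N$ and $\delta$,*
$$\mathbb E[R]\le\sum_{t=0}^n\binom nt2^{n-t}\binom Mt(3a)^t.$$

*(ii) If $N\ge n$ and $\delta\ge\delta_0:=1/(2C_{\rm grad}C_{\rm bias})$, then for every $r\in\{0,\dots,n\}$,*
$$\frac{\mathbb E[R_r]}{\operatorname{vol}(C)}\le\frac{\big(10\,C_{\rm grad}C_{\rm bias}(K-1)N\big)^n}{n!}\le\frac{(TKN)^n\binom{nK}{2n}}{(2K)^r\,n!}.$$

*(iii) For every value of the parameters, $R_r\le\binom{NK}{N+r}$. If $r\le N$, then also*
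$$R_r\le\binom{rK}{2r}\binom NrK^{N-r}.$$

The proof is in Appendix B. Condition (B) combines assumptions 2 and 4 of Tseran and Montúfar (2021, Theorem 9), and (G) is their assumption 3 restricted to $C$. Their assumption 1, that the weights have a density, is not needed. The last expression in (ii) is their bound for $N\ge n$. The last expression in (iii) is their bound for $N\le n$, which we discuss in Remark 6.

All the probability in the proof is contained in the next lemma. For a face $F$ of $C$ and a set $D\subseteq I$, write
$$V(F,D)=\{x\in F:D(x)=D\}.$$

**Lemma 5** (Points with prescribed ties). *Assume (B) and (G), and let $t=\dim F$. If $|D|>t$, then $V(F,D)$ is almost surely empty. If $|D|=t$, then $\mathbb E|V(F,D)|\le a^t$.*

This is also proved in Appendix B. The idea is to solve each tie equation for its bias. In a deep network there is an obstacle: the bias of an early tie also enters the equations of later ties. However, a tied feature is redundant at the point of the tie. Deleting it changes no value there, and removes its bias from all later layers.

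**Remark 6** (The case $N\le n$). In this case the published statement bounds $\mathbb E[R_r]/\operatorname{vol}(C)$ by $\binom{rK}{2r}\binom NrK^{N-r}$, and the published proof is a count of patterns. The inequality follows from (iii) when $\operatorname{vol}(C)\ge1$ and $r\le N$. Neither restriction can be dropped.

To see this, take $n=2$, $N=1$, $K=3$ and independent parameters, with weight vectors uniform in the unit disk and biases uniform in $[0,1/4]$. We may take $C_{\rm grad}=1$ and $C_{\rm bias}=4$, so the cube $C=[-1/8,1/8]^2$ has $\delta>\delta_0$. For $r=0$ the ratio is at least $16$, and the stated bound is $3$. For $r=2$ the stated bound is $0$. Yet all three features tie at a point of $C$ whenever the weight vectors are affinely independent and the biases are close enough together, which has positive probability.

## 4 Networks with unbounded gradients

Condition (G), as stated by Hanin and Rolnick and by Tseran and Montúfar, asks for one constant for all moments. It therefore bounds the gradients almost surely, and our proof of Lemma 5 uses this. Gaussian weights do not satisfy (G). They are covered by the following variant, which is not needed for Theorem 4.

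**Proposition 7** (A single moment, uniformly in the biases). *Assume (B), and let the weights be independent of the biases. Suppose that for every fixed value of the biases,*
$$\mathbb E\|\nabla\zeta_{z,k}(x)\|^n\le C_{\rm grad}^n\qquad\text{for all } z,k \text{ and } x\in C,$$
*where a gradient that does not exist is read as zero. Then Theorem 4(i) holds with $(K-1)a$ in place of $a$. For $N\ge n$, $\delta\ge\delta_0$ and $0\le r\le n$, we still have*
$$\frac{\mathbb E[R_r]}{\operatorname{vol}(C)}\le\frac{(TKN)^n\binom{nK}{2n}}{(2K)^r\,n!}.$$

The proof is in Appendix C. For Gaussian weights the moment condition holds with a finite constant. Indeed, whatever the biases, the gradient norm of a feature is at most the product of the Frobenius norms of the weight arrays up to its layer. Finer gradient estimates that allow arbitrary independent biases are given by Tseran and Montúfar (2023).

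## 5 Discussion

The expected number of regions can be bounded without estimating the volume of the non-linear locus. The gain in $K$ arises because we index a vertex by its redundant features alone, and let the remaining network determine which features they tie with.

The proof of Theorem 4 never uses the randomness of the first bias of a unit. Taking $K=2$ and setting the first feature to zero therefore recovers the ReLU bound of Hanin and Rolnick (2019b) for $N\ge n$.

**Limitations.** As in the earlier work, the bounds concern a bounded part of the input space, and $C_{\rm grad}$ may depend on the architecture. We make no claim for the case where only finitely many moments are bounded under an arbitrary joint law of weights and biases.

**Future work.** It would be interesting to determine the best exponent of $K$ under (B) and (G). A single Gaussian unit has only polylogarithmically many regions on average (Tseran and Montúfar, 2021, Appendix C), so there may be room for improvement.

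## Appendix

The proofs are grouped into three parts, of which the first two establish the main theorem.

- Appendix A proves Lemma 3.
- Appendix B proves Theorem 4 and Lemma 5.
- Appendix C proves Proposition 7.

## A Proof related to activation regions and ties

**Proof of Lemma 3.** Put $j_z=\min J_z$. Form a second network in which every unit $z$ returns its feature $j_z$ instead of the maximum. The features $\ell_{z,k}$ of this network are affine in $x$. Let $Q$ be the polytope of all $x\in C$ that satisfy
$$\ell_{z,k}(x)\le\ell_{z,j_z}(x)\quad\text{for all } z \text{ and } k\ne j_z,\qquad\text{with equality if }k\in J_z.\tag{1}$$

If, in either network, feature $j_z$ is maximal at $x$ for every $z$, then the two networks agree at $x$, by induction over the layers. Hence $Q$ contains every point of $C$ with pattern $J$, and $\ell_{z,k}=\zeta_{z,k}$ on $Q$.

Being a non-empty polytope, $Q$ has a vertex $v$. By (1), $J_z\subseteq J_z(v)$ for all $z$, and exactly $|D(v)|$ of the constraints (1) hold with equality at $v$. Let $F$ be the face of $C$ that has $v$ in its relative interior. If $|D(v)|<\dim F$, some vector $h\ne0$ parallel to $F$ preserves all these equalities. Then $v\pm\varepsilon h\in Q$ for small $\varepsilon>0$, which is impossible at a vertex. ∎

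## B Proofs related to the expected counts

**Proof of Theorem 4.** (i) Assign to each region meeting $C$ a pair $(F,v)$ as in Lemma 3. By the first part of Lemma 5, almost surely all these pairs have $|D(v)|=\dim F$. The number of patterns $J$ with $J_z\subseteq J_z(v)$ for all $z$ is
$$\prod_z\big(2^{|J_z(v)|}-1\big)\le\prod_z3^{|J_z(v)|-1}=3^{|D(v)|}.$$
Thus, almost surely,
$$R\le\sum_{t=0}^n\ \sum_{\dim F=t}\ \sum_{D\subseteq I,\ |D|=t}3^t\,|V(F,D)|.$$
Taking expectations and using the second part of Lemma 5 gives (i).

(ii) Since $M\ge N\ge n$, we have $\binom Mt\le M^t/t!\le M^n/n!$ for $t\le n$. Since $a\ge1$, part (i) and the binomial theorem give
$$\mathbb E[R_r]\le\mathbb E[R]\le\frac{(2+3a)^nM^n}{n!}\le\frac{(5aM)^n}{n!}.$$
Division by $\delta^n$ gives the first inequality. The second follows from $5\le4K$ and
$$\frac{(4KaM)^n}{\delta^n}=\frac{(TKN)^n\binom K2^n}{(2K)^n}\le\frac{(TKN)^n\binom{nK}{2n}}{(2K)^r}.\tag{2}$$
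Here we used $r\le n$ and $\binom K2^n\le\binom{nK}{2n}$. The latter holds because choosing two elements from each of $n$ blocks of size $K$ is one way to choose $2n$ out of $nK$.

(iii) An $r$-partial pattern selects $N+r$ of the $NK$ features, which gives the first bound. If $r\le N$, some set of $r$ units contains all units with $|J_z|>1$. The pattern selects $2r$ of the $rK$ features of these units, and one feature of each of the other $N-r$ units. This gives the second bound. ∎

It remains to prove the lemma on ties.

**Proof of Lemma 5.** If $|D|=t=0$, then $F$ is a point and the claim is clear. So assume $D\neq\emptyset$.

*Lipschitz bound.* Letting $p\to\infty$ in (G) shows that, almost surely, $\|\nabla\zeta_{z,k}(x)\|\le C_{\rm grad}$ at all rational $x\in C$. The features are continuous and piecewise affine, so almost surely they are all $C_{\rm grad}$-Lipschitz on $C$.

Now condition on all parameters except $b=(b_{z,k})_{(z,k)\in D}$. For almost every value of the conditioned parameters, the Lipschitz bound still holds with probability one, and $b$ has density at most $C_{\rm bias}^{|D|}$.

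*Deleting the ties.* Form the *pruned network* by omitting the features in $D$ from the maxima. Every unit keeps its first feature, so this is well defined. Let $u_z(x)$ and $y_z(x)$ be the input and the output of unit $z$ in the pruned network, and define $g\colon\mathbb R^n\to\mathbb R^D$ by
$$g_{z,k}(x)=y_z(x)-w_{z,k}\cdot u_z(x).$$
This map is continuous and piecewise affine, and it does not depend on $b$. We claim that if $D(x)=D$, or if $g(x)\ge b$ in every coordinate, then
$$g_{z,k}(x)-b_{z,k}=\max_j\zeta_{z,j}(x)-\zeta_{z,k}(x)\qquad\text{for all }(z,k)\in D.\tag{3}$$

Indeed, suppose unit $z$ has the same input in both networks. If $D(x)=D$, its maximizer $\min J_z(x)$ has not been deleted. If $g(x)\ge b$, none of its deleted features exceeds $y_z(x)$. In either case it has the same output in both networks. By induction over the layers the networks agree at $x$, which proves (3). In particular, every $x\in V(F,D)$ solves $g(x)=b$.

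*Counting solutions.* Subdivide $F$, independently of $b$, into finitely many $t$-dimensional polytopes $P$ on which $g$ is affine. If $|D|>t$, every image $g(P)$ is a null set in $\mathbb R^D$. Then almost surely there is no solution in $F$, which proves the first assertion.

Let $|D|=t$, and consider a piece with $\Pr(b\in g(P))>0$. Its image has positive volume, so $g$ is injective on $P$ and $P$ contains at most one solution. The boundary of $g(P)$ is null, so the interior of $g(P)$ contains a value $b^*$ of $b$ for which the Lipschitz bound holds. The set $\{x\in P:g(x)\ge b^*\}$ then has non-empty interior in $F$. On this set each coordinate of $g$ is $2C_{\rm grad}$-Lipschitz, by (3) with $b=b^*$.

Hence, in orthonormal coordinates on $F$, the rows of the linear part of $g|_P$ have norm at most $2C_{\rm grad}$. Hadamard's inequality bounds the absolute value of a determinant by the product of its row norms, so
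$$\Pr(b\in g(P))\le C_{\rm bias}^t\operatorname{vol}_t(g(P))\le(2C_{\rm grad}C_{\rm bias})^t\operatorname{vol}_t(P).$$
The remaining pieces almost surely contain no solution. Summing over $P$ bounds the conditional expectation of $|V(F,D)|$ by $(2C_{\rm grad}C_{\rm bias}\delta)^t=a^t$. Averaging over the conditioned parameters finishes the proof. ∎

## C Proof related to unbounded gradients

**Proof of Proposition 7.** We keep the notation of the preceding proof. The first assertion of Lemma 5 used only (B). For $|D|=t\ge1$, the same count without the Lipschitz bound gives
$$\mathbb E|V(F,D)|\le C_{\rm bias}^t\,\mathbb E\sum_P\operatorname{vol}_t(g(P))=C_{\rm bias}^t\int_F\mathbb E\,\big|\det (g|_F)'(x)\big|\,dx.\tag{4}$$

Fix $x\in F$. The input of a unit does not depend on its own biases. By (B), therefore, almost surely no two retained features of a unit of the pruned network are equal at $x$. In that event the pruned network is affine near $x$, and we put $\gamma_{z,k}=\nabla(w_{z,k}\cdot u_z)(x)$ for all $z\in[N]$ and $k\in[K]$.

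Replace all biases indexed by $D$ with $-s$. For large $s$ we have $g\ge-s$ near $x$, so the full network agrees there with the pruned one, and its feature gradients at $x$ equal $\gamma_{z,k}$. For each $s$, the hypothesis and independence bound the $n$-th moments of the norms of its feature gradients by $C_{\rm grad}^n$. Fatou's lemma, as $s\to\infty$, gives $\mathbb E\|\gamma_{z,k}\|^n\le C_{\rm grad}^n$.

Now $\nabla g_{z,k}(x)=\gamma_{z,j}-\gamma_{z,k}$ for some $j\ne k$. Its length is at most $\sum_{j\ne k}\|\gamma_{z,j}-\gamma_{z,k}\|$, which has $L^n$ norm at most $2(K-1)C_{\rm grad}$. Since $t\le n$, the inequalities of Hadamard and Hölder bound the integrand in (4) by $(2(K-1)C_{\rm grad})^t$.

Thus Lemma 5, and with it Theorem 4(i), holds with $(K-1)a$ in place of $a$. If $N\ge n$ and $a\ge1$, then as before
$$\mathbb E[R_r]\le\frac{(2+3(K-1)a)^nM^n}{n!}\le\frac{(4KaM)^n}{n!},$$
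and (2) gives the stated bound. ∎
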